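# Length-Independent Safety and Stability Estimates for Inviscid Bidirectional Cruise Control under Growth Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies the bidirectional inviscid Adaptive Cruise Control (ACC) model of Karafyllis, Theodosis and Papageorgiou for $n$ vehicles without external disturbances. Under growth conditions on the gain and the potential, which hold for the controller simulated by those authors, the largest local energy satisfies a global $KL$ estimate in the time variable $t/n^2$, with a $KL$ function independent of $n$. Consequently, a lower bound on the initial spacings yields a collision margin and an acceleration bound valid for all times and all string lengths. No smallness of the data or largeness of the gain is required, and the time scale $n^2$ is optimal. Under one further growth condition, the sup-norm distance to the set of equilibria satisfies an estimate of the same form. Finally, for each fixed $n$ and without any growth condition, the set of equilibria is shown to be uniformly globally asymptotically stable.

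## 1. Introduction

In a bidirectional cruise control scheme, each vehicle reacts to the vehicle behind it as well as to the one in front. A vehicle does not know the length of the string to which it belongs. Useful guarantees on distances and accelerations should therefore be independent of this length, which is the idea behind string stability [12].

Karafyllis, Theodosis and Papageorgiou [5] introduced a bidirectional ACC model, called inviscid, which combines a singular repulsive potential with a nonlinear friction term and uses no relative speeds. They proved that collisions are avoided and speed limits are respected. Their main stability result ([5], Theorem 2.3) is a $KL$ estimate for a Lyapunov function built from the total energy. This result leaves two questions open. First, the $KL$ function depends on the number of vehicles $n$, and the collision margin supplied by the total energy tends to zero as a congested string gets longer. Second, as noted in Remark (ii)–(iii) after that theorem, the estimate involves two different measures and does not give Uniform Global Asymptotic Stability (UGAS) of the set of equilibria.

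Later work of the same authors concerns a controller that also measures relative speeds. For that controller, a two-measure $KL$ estimate for fixed $n$ is given in [6], and $L^2$ string stability with respect to a leader is proved in [7]. In both results the initial state enters through a sum over the string. Length-independent estimates for other controllers can be found in [8], [13]. For repulsive chains without inertia, the spacings obey a minimum principle and the natural time scale is $n^2$, see [3]. Chains with inertia retain a comparison principle when the damping dominates the stiffness [1]. Here the stiffness is unbounded, so that condition fails for large data. Local energy balances for extended dissipative systems are developed in [4], [10]. They control the energy of long segments, whereas safety requires a bound for each single spacing.

The present paper answers both questions for the disturbance-free model of [5], as follows.

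- Under the growth conditions (A1), (A2) of Section 2, the largest local energy $E$ satisfies $E(t)\le\sigma(E(0),t/n^2)$ for all initial conditions, with $\sigma\in KL$ independent of $n$ (Theorem 2.1). Hence the collision margin and the acceleration bound are independent of $n$ (Corollary 2.2).
- Under (A1), (A2) and a third growth condition (A3), $E(t)$ is bounded for $t>0$ by a function of $t/n^2$ alone, and a UGAS estimate holds in the sup norm, uniformly in $n$ on the same time scale (Theorem 2.3).
- The time scale $n^2$ cannot be shortened (Proposition 2.4).
- For fixed $n$, UGAS holds for every controller admitted in [5] (Theorem 2.5).

The main difficulty is to exclude that the energy of a long string concentrates on a few vehicles. To this end, we combine a localized energy with the weighted distance to the set of configurations whose spacings exceed a slowly decreasing level (Lemma 4.3). Several ingredients are borrowed. The projection on such a set is the isotonic regression of [2], used in particle dynamics in [9]. Weights centered at a future point of space-time are familiar from parabolic monotonicity formulas [11]. Speed-force cross terms appear in [5], and the small-data argument (Lemma 4.2) adapts the idea of [1].

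The paper is organized as follows. Section 2 recalls the model and states the results. Section 3 gives two examples. The proofs are collected in Section 4, and Section 5 lists what remains open.

**Notation.**

* $\Re_+:=[0,+\infty)$ and $x_+:=\max(x,0)$.
* $K$ is the class of continuous increasing functions $\Re_+\to\Re_+$ that vanish at zero, and $K_\infty$ consists of the unbounded ones. A continuous $\sigma:\Re_+^2\to\Re_+$ is of class $KL$ if $\sigma(\cdot,t)\in K$ for each $t$ and $\sigma(r,\cdot)$ is non-increasing with limit zero for each $r$.
* $dist$ and $dist_\infty$ denote the distance from a point to a set in the Euclidean norm and in the sup norm, respectively.
* $D^+$ is the upper right Dini derivative.

## 2. The Microscopic Inviscid ACC Model

### *2.1. Description of the model*

Let $\mu>0$, $0<v^*<v_{\max}$ and $0<L<\lambda$. The potential $V\in C^2((L,+\infty);\Re_+)$ satisfies

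$$\lim_{s\to L^+}V(s)=+\infty,\qquad V''\ge0,\qquad V'<0\text{ on }(L,\lambda),\qquad V=0\text{ on }[\lambda,+\infty).\tag{2.1}$$

Let $f\in C^1(\Re)$ be non-decreasing with $f(x)\ge x_+$, and define the gain

$$k(x):=\mu+\frac{v_{\max}f(x)}{v^*(v_{\max}-v^*)}-\frac{x}{v^*},\qquad \omega:=k(0).\tag{2.2}$$

These data are fixed throughout and do not depend on $n$. Vehicle $i=1,\dots,n$, where $n\ge2$, has position $x_i$ and speed $v_i$. The spacings are $s_i=x_{i-1}-x_i$, $i=2,\dots,n$. We set

$$u_i:=v_i-v^*,\quad p:=-V',\quad p_i:=p(s_i),\quad p_1=p_{n+1}:=0,\quad F_i:=p_{i+1}-p_i,\quad k_i:=k(F_i).$$

With this notation, model (2.6) of [5] reads

$$\dot s_i=u_{i-1}-u_i\quad(i=2,\dots,n),\qquad \dot u_i=F_i-k_iu_i\quad(i=1,\dots,n).\tag{2.3}$$

Its state space and its set of equilibria are

$$\Omega=\{(s,v):\ s_i>L,\ 0\le v_i\le v_{\max}\text{ for all }i\},\qquad S=\{(s,v):\ s_i\ge\lambda,\ v_i=v^*\text{ for all }i\}.$$

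The function $p$ is non-negative and non-increasing. From (2.1), (2.2) we get

$$k(x)\ge\mu+|x|/v_{\max},\qquad V(s)\le\lambda p(s).\tag{2.4}$$

In particular, $p(s)\to+\infty$ as $s\to L^+$. The total energy is $H:=\frac12\sum_{i=1}^nu_i^2+\sum_{i=2}^nV(s_i)$. We write $H(t)$ for its value along a solution, and similarly for other functions of the state. Two facts from [5] will be used.

**(F1)** ([5], Theorem 2.1 and (2.11)) Every solution starting in $\Omega$ exists and remains in $\Omega$ for all $t\ge0$. Moreover, $\dot H=-D$, where $D:=\sum_{i=1}^nk_iu_i^2$.

**(F2)** ([5], Theorems 2.2 and 2.3) For each $n$ there is $\sigma_n\in KL$ such that $H(t)\le\sigma_n(H(0),t)$ for all these solutions and all $t\ge0$.

Below, "solution" always means a solution of (2.3) starting in $\Omega$.

### *2.2. Stability Analysis*

We measure the state by the largest local energy and by the sup-norm distance to $S$:

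$$E:=\max\Big(\max_i\tfrac12u_i^2,\ \max_iV(s_i)\Big),\qquad d:=dist_\infty((s,v),S)=\max\Big(\max_i|u_i|,\ \max_i(\lambda-s_i)_+\Big).$$

Let $V^{-1}:\Re_+\to(L,\lambda]$ be the inverse of the restriction of $V$ to $(L,\lambda]$, and let $\alpha_0(r):=\sqrt{2r}+\lambda-V^{-1}(r)$. Then $\alpha_0\in K_\infty$ and

$$E\le H\le2nE,\qquad d\le\alpha_0(E),\qquad E\le\tfrac12d^2+V(\lambda-d)\ \text{ if }d<\lambda-L.\tag{2.5}$$

We consider the following growth conditions, in which $A>0$ is an arbitrary constant.

**(A1)** $f(x)\le A(1+x)$ for all $x\ge0$.

**(A2)** There is $\nu<5/3$ such that $V''(s)\le A(1+|V'(s)|)^\nu$ for all $s>L$.

**(A3)** There is $\theta>0$ such that $V(s)^{1+\theta}\le A(1+|V'(s)|)$ for all $s>L$.

They restrict only the behavior of $f$ at $+\infty$ and of $V$ at $L$. All three hold for the controller simulated in [5], see Example 1. The main result is the following.

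**Theorem 2.1:** *Suppose that (A1), (A2) hold. Then there exists $\sigma\in KL$ such that, for every $n\ge2$, every solution satisfies*

$$E(t)\le\sigma\big(E(0),\,t/n^2\big),\quad\text{for all }t\ge0.\tag{2.6}$$

**Corollary 2.2:** *Suppose that (A1), (A2) hold. For every $s_0\in(L,\lambda)$ there exist $s_{\min}>L$ and $a_{\max}>0$ such that, for every $n\ge2$, every solution with $\min_is_i(0)\ge s_0$ satisfies*

$$\min_is_i(t)\ge s_{\min},\qquad\max_i|\dot v_i(t)|\le a_{\max},\quad\text{for all }t\ge0.$$

The distance $d$ is bounded on $\Omega$, while $E$ is not. Therefore, a UGAS estimate requires a convergence rate that is uniform over all initial energies. The next theorem provides such a rate.

**Theorem 2.3:** *Suppose that (A1), (A2), (A3) hold. Then there exist $\bar\sigma\in KL$ and a non-increasing function $\Gamma:(0,+\infty)\to\Re_+$ with $\lim_{\tau\to+\infty}\Gamma(\tau)=0$ such that, for every $n\ge2$, every solution satisfies*

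$$E(t)\le\Gamma(t/n^2)\ \text{ for }t>0,\qquad d(t)\le\bar\sigma\big(d(0),\,t/n^2\big)\ \text{ for }t\ge0.\tag{2.7}$$

The last two results need none of (A1), (A2), (A3).

**Proposition 2.4:** *Let $s_0\in(L,\lambda)$ and $\eta>0$. Consider the solution with $s_i(0)=s_0$ and $v_i(0)=v^*$ for all $i$. If $\min_is_i(t)\ge s_0+\eta$, then*

$$t\ge\frac{\mu\eta^2}{12V(s_0)}\,n^2.$$

**Theorem 2.5:** *Fix $n\ge2$, and let $\Gamma_n(t)$ be the supremum of $H(t)$ over all solutions. Then $\Gamma_n(t)<+\infty$ for every $t>0$, and $\lim_{t\to+\infty}\Gamma_n(t)=0$. Moreover, there exists $\bar\sigma_n\in KL$ such that every solution satisfies*

$$dist\big((s(t),v(t)),S\big)\le\bar\sigma_n\big(dist((s(0),v(0)),S),\,t\big),\quad\text{for all }t\ge0.\tag{2.8}$$

**Remarks: (i)** Proposition 2.4 with $\eta=(\lambda-s_0)/2$ shows that $n^2$ cannot be replaced in (2.6) or (2.7) by any sequence that is $o(n^2)$.

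**(ii)** In Corollary 2.2, the initial speeds are arbitrary in $[0,v_{\max}]$, the initial spacings need no upper bound, and $\mu>0$ may be arbitrarily small.

**(iii)** Inequality (2.8) is the estimate that was left unproved in Remark (iii) after Theorem 2.3 of [5].

## 3. Illustrative Examples

**Example 1:** (Admissible controllers). Let

$$V(s)=\frac{(\lambda-s)_+^m}{(s-L)^\alpha},\qquad m>2,\quad\alpha>\tfrac12.\tag{3.1}$$

This $C^2$ function is a product of two non-negative, non-increasing convex functions, and it satisfies (2.1). As $s\to L^+$, the functions $V$, $|V'|$ and $V''$ are of exact order $(s-L)^{-\alpha}$, $(s-L)^{-\alpha-1}$ and $(s-L)^{-\alpha-2}$. Hence (A2) holds with $\nu=(\alpha+2)/(\alpha+1)<5/3$, and (A3) holds with $\theta=1/\alpha$. The simulations in [5] use (3.1) with $m=3$, $\alpha=1$, and a function $f$ that is affine on $\Re_+$. All results of Section 2 apply to that controller.

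**Example 2:** (A uniform jam). For the same controller, take $s_i(0)=s_0\in(L,\lambda)$ and $v_i(0)=v^*$. The energy argument of [5] gives $s_i(t)\ge V^{-1}((n-1)V(s_0))$. This is a collision margin of order $1/n$, and it allows forces of order $n^2$. Corollary 2.2 replaces both by constants. By Theorem 2.1 and Proposition 2.4, the first time at which all spacings are at least $(s_0+\lambda)/2$ lies between two positive constant multiples of $n^2$.

## 4. Proofs of Main Results

The letter $C$ denotes positive constants that may change from line to line. They never depend on $n$, on time, or on the solution. Under (A1), the $C^1$ function $k$ grows at most linearly in both directions, so there is $K_0>0$ with

$$|k(x)-\omega|\le K_0|x|,\quad\text{for all }x\in\Re.\tag{4.1}$$

Let $N_i$ be the sum of $k_lu_l^2$ over $l\in\{i-1,i,i+1\}\cap\{1,\dots,n\}$. By (2.4),

$$|F_i|u_i^2\le CN_i,\qquad|\dot s_l|\le C\min(1,N_i^{1/2})\ \text{ for }l\in\{i,i+1\}\cap\{2,\dots,n\}.\tag{4.2}$$

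We begin with four lemmas, the first of which is standard.

**Lemma 4.1:** *Let $\psi:\Re_+^2\to\Re_+$ be non-decreasing in its first argument and non-increasing in its second. Suppose that $\lim_{r\to0^+}\psi(r,0)=0$ and $\lim_{\tau\to+\infty}\psi(r,\tau)=0$ for each $r$. Then $\psi\le\sigma$ for some $\sigma\in KL$.*

**Proof of Lemma 4.1:** Take $\sigma(0,\tau)=0$ and $\sigma(r,\tau)=re^{-\tau}+r^{-1}\int_r^{2r}\int_{\tau-1}^{\tau}\psi(x,y_+)\,dy\,dx$ for $r>0$. ◁

The second lemma treats small data. It uses the fact that the chain is overdamped near $S$, because $V''(\lambda)=0$.

**Lemma 4.2:** *For every $\varepsilon>0$ there is $\eta>0$, independent of $n$, such that $d(0)\le\eta$ implies $d(t)\le\varepsilon$ for all $t\ge0$.*

**Proof of Lemma 4.2:** Let $K_1$ be a Lipschitz constant of $k$ on $[-1,1]$. Set $\ell:=\lambda-(2+4/\omega)\eta$ and $U:=\eta+p(\ell)/\mu$. For small $\eta$ we have

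$$\ell>L,\qquad p(\ell)\le1,\qquad K_1U\le1,\qquad\sup_{s\ge\ell}V''(s)\le\omega^2/16,\qquad\max(U,\lambda-\ell)\le\varepsilon.$$

Define $q_i:=s_i-\ell+2\dot s_i/\omega$. Then $q_i(0)>0$ and $s_i(0)>\ell$.

Consider an interval $[0,t_1]$ on which all $q_i$ are non-negative. Since $\dot s_i=\frac\omega2(q_i-(s_i-\ell))$, we have $s_i>\ell$ on this interval. Hence $0\le p_i\le p(\ell)$ and $|F_i|\le p(\ell)$, and $k_i\ge\mu$ gives $|u_i|\le U$. It follows that $|(k_i-\omega)u_i|\le|F_i|$. Thus $\dot u_i=-\omega u_i+m_iF_i$ with $m_i(t)\in[0,2]$, and

$$\begin{aligned}\dot q_i&=-\dot s_i+\frac2\omega\big(m_{i-1}(p_i-p_{i-1})+m_i(p_i-p_{i+1})\big)\\&\ge-\frac\omega2q_i+\frac\omega2(s_i-\ell)-\frac8\omega\big(p(\ell)-p_i\big)\ \ge\ -\frac\omega2q_i.\end{aligned}$$

Therefore all $q_i(t_1)$ are positive, and there is no first time at which one of them vanishes. The bounds $s_i>\ell$ and $|u_i|\le U$ then hold for all $t\ge0$. ◁

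The third lemma treats large data and is the core of the paper.

**Lemma 4.3:** *Suppose that (A1), (A2) hold. For every $s_0\in(L,\lambda)$ there is $M>0$, independent of $n$, such that $\min_is_i(0)\ge s_0$ implies $V(s_j(T))\le M$ for all $j=2,\dots,n$ and all $T>0$.*

**Proof of Lemma 4.3:** Fix $j$ and $T$, and let $R\ge2$ be a parameter to be chosen at the end. In this proof, constants may depend on $s_0$, but not on $j$, $T$ or $R$. We work on the interval $[0,T]$.

*Weights.* Increasing $\nu$ if necessary, we assume that $\nu\in[3/2,5/3)$. Set

$$\delta:=\tfrac17\big(\tfrac53-\nu\big)\in\big(0,\tfrac1{42}\big],\qquad\kappa:=\nu-\tfrac32=\tfrac16-7\delta.$$

For integer $i$, define

$$\rho_i(t):=\big(R^2+T-t+(i-j)^2\big)^{1/2},\qquad a_i:=\rho_i^{-1-\delta},\qquad b_i:=\rho_i^{-7/6+5\delta},\qquad w_i:=\rho_i^{-2}.$$

We have $\rho_i\ge\rho_j\ge R$ and $|\rho_i-\rho_l|\le|i-l|$. In particular, weights with adjacent indices are comparable. Moreover, $b_i\le R^{-\delta}a_i$ and $w_i\le R^{-2/3}a_i$. For each fixed $\beta>0$,

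$$\Big|\frac{d}{dt}\rho_i^{-\beta}\Big|\le C\rho_i^{-\beta-2},\qquad|\rho_{i\pm1}^{-\beta}-\rho_i^{-\beta}|\le C\rho_i^{-\beta-1},\qquad\sum_i\rho_i^{-1-\beta}\le C\rho_j^{-\beta}.\tag{4.3}$$

*The moving level.* Since $p$ is unbounded near $L$, there is an interval $[\ell_0,\ell_0+2\eta]\subset(L,s_0)$, with $\eta>0$, on which $V''\ge c_0>0$. We require $12R^{-1/6}\le\eta$ and define

$$\ell(t):=\ell_0+2\eta-\int_0^t\rho_j(\tau)^{-13/6}d\tau,\qquad P(t):=p(\ell(t)).$$

The integral is at most $12R^{-1/6}$, so $\ell(t)\in[\ell_0+\eta,\ell_0+2\eta]$.

*The projection.* Let $\xi_i:=x_i-v^*t+u_i/\omega$. Then

$$\omega\dot\xi_i=F_i-(k_i-\omega)u_i,\qquad\xi_{i-1}-\xi_i=s_i+\dot s_i/\omega.\tag{4.4}$$

Define

$$\Lambda(t):=\min\Big\{\frac12\sum_{i=1}^nw_i(\xi_i-\zeta_i)^2:\ \zeta\in\Re^n,\ \zeta_{i-1}-\zeta_i\ge\ell(t)\text{ for }i=2,\dots,n\Big\}.$$

This is half the squared weighted distance from $(\xi_i+i\ell)_i$ to a fixed closed convex cone, so $\Lambda$ is continuous. Let $\zeta$ be the minimizer and $h:=\xi-\zeta$. The Karush–Kuhn–Tucker conditions provide multipliers $\pi_2,\dots,\pi_n\ge0$ such that, with $\pi_1=\pi_{n+1}:=0$,

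$$w_ih_i=\pi_i-\pi_{i+1},\quad i=1,\dots,n,\tag{4.5}$$

$$h_{i-1}-h_i\le s_i-\ell+\dot s_i/\omega,\ \text{ with equality if }\pi_i>0,\quad i=2,\dots,n.\tag{4.6}$$

It follows from (4.5) that

$$h_1\le0\le h_n,\qquad\text{and}\qquad h_{i-1}\ge0\ge h_i\ \text{ if }\pi_i=0,\ 2\le i\le n.\tag{4.7}$$

The vector with components $\zeta_i(t)-i(\ell(t')-\ell(t))$ is admissible at time $t'$. We use it as a competitor, let $t'\to t^+$, and note that $\sum_iiw_ih_i=\sum_i\pi_i$. This gives

$$D^+\Lambda\le\frac12\sum_i\dot w_ih_i^2+\sum_iw_ih_i\dot\xi_i-\rho_j^{-13/6}\sum_i\pi_i.\tag{4.8}$$

*The dissipation.* Let $I:=\{i\in\{2,\dots,n\}:\pi_i>0\text{ or }s_i<\ell\}$. Put $G_i:=(p_i-P)(\ell-s_i)\ge0$ for $i\in I$, and $G_i:=0$ for all other $i$. Define also

$$Q_i:=1+p_i+p_{i+1},\qquad z_i:=F_i/Q_i\in(-1,1),$$

$$\mathcal D:=\sum_{i=1}^n\Big(a_ik_iu_i^2+b_iQ_i|z_i|^{5/2}+w_iG_i+\omega\rho_j^{-13/6}\pi_i\Big),\qquad\Theta:=\sum_{i=1}^n\rho_i^{-3-\delta}.$$

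Let $i\in I$. If $s_i\ge\ell_0$, then $(p_i-P)^2\le CG_i$, because $V''$ is bounded on $[\ell_0,+\infty)$. In this case we also have $c_0(\ell-s_i)_+^2\le G_i$. If $s_i<\ell_0$, then $\eta\le\ell-s_i\le\lambda$ and $p_i-P\ge c_0\eta$, so that $1+p_i\le CG_i$. Thus, for all $i\in I$,

$$(\ell-s_i)_++(P-p_i)_+\le CG_i^{1/2},\qquad|p_i-P|\le C\big(G_i^{1/2}+G_i\big).\tag{4.9}$$

Let $J$ be the set of vehicles that have an adjacent spacing smaller than $\ell_0$. The preceding discussion gives $Q_i\le C(G_i+G_{i+1})$ for $i\in J$. Consequently,

$$\sum_{i\in J}w_iQ_i\le C\mathcal D,\qquad Q_i\le C\ \text{ for }i\notin J,\qquad\sum_ia_iN_i\le C\mathcal D.\tag{4.10}$$

We shall estimate the derivative of $\omega\Lambda+\mathcal E+\mathcal X$, where

$$\mathcal E:=\frac12\sum_{i=1}^na_iu_i^2+\sum_{i=2}^na_iV(s_i),\qquad\mathcal X:=-\sum_{i=1}^nb_iu_iz_i|z_i|^{1/2}.$$

Both $\mathcal E$ and $\mathcal X$ are $C^1$ functions of time. We repeatedly use the inequality $x^\beta y^{1-\beta}\le x+y$, valid for $x,y\ge0$ and $\beta\in[0,1]$.

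**Claim 1:** $\ \dot{\mathcal E}\le-\sum_ia_ik_iu_i^2+CR^{-\delta}\mathcal D+C(\mathcal D\Theta)^{1/2}+C\Theta$.

**Proof of Claim 1:** By (2.3) and summation by parts,

$$\dot{\mathcal E}+\sum_ia_ik_iu_i^2=\frac12\sum_{i=1}^n\dot a_iu_i^2+\sum_{i=2}^n\dot a_iV(s_i)+\sum_{i=1}^{n-1}(a_i-a_{i+1})p_{i+1}u_i.$$

By (2.4), (4.3) and $|u_i|\le v_{\max}$, the right-hand side is at most $C\sum_iQ_i(\rho_i^{-3-\delta}+\rho_i^{-2-\delta}|u_i|)$. The terms with $i\in J$ contribute at most $CR^{-\delta}\mathcal D$, by (4.10). For $i\notin J$ we use $Q_i\le C$, the identity $\rho_i^{-2-\delta}|u_i|=(a_iu_i^2)^{1/2}(\rho_i^{-3-\delta})^{1/2}$, and the Cauchy–Schwarz inequality. ◁

**Claim 2:** $\ \dot{\mathcal X}\le-\sum_ib_iQ_i|z_i|^{5/2}+CR^{-\delta/2}\mathcal D+C\Theta$.

**Proof of Claim 2:** Since $F_i=Q_iz_i$ and $|z_i|<1$,

$$\dot{\mathcal X}+\sum_ib_iQ_i|z_i|^{5/2}\le\sum_i|\dot b_i||u_i|+\sum_ib_ik_i|u_i||z_i|^{3/2}+\frac32\sum_ib_i|u_i||z_i|^{1/2}|\dot z_i|.$$

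The first sum on the right is at most $C\Theta$. The terms of the second sum equal $(b_i/a_i)^{1/2}(a_ik_iu_i^2)^{1/2}(b_ik_i|z_i|^3)^{1/2}$. Since $k_i\le CQ_i$ by (4.1), the second sum is at most $CR^{-\delta/2}\mathcal D$.

For the third sum, (A2) and (4.2) give

$$|\dot z_i|\le\frac{2(|\dot p_i|+|\dot p_{i+1}|)}{Q_i}\le CQ_i^{1/2+\kappa}\min(1,N_i^{1/2}),\qquad|u_i||z_i|^{1/2}Q_i^{1/2}\le CN_i^{1/2}.$$

Its $i$-th term is therefore at most $Cb_iQ_i^\kappa N_i^{1/2}\min(1,N_i^{1/2})$. For $i\notin J$, this is at most $CR^{-\delta}a_iN_i$. For $i\in J$, it is at most

$$Cb_iN_i^{1-\kappa}Q_i^\kappa=C\rho_i^{-\delta-\delta\kappa}(a_iN_i)^{1-\kappa}(w_iQ_i)^\kappa.$$

By (4.10), the third sum is at most $CR^{-\delta}\mathcal D$. ◁

The next claim will control the nonlinear part of the friction.

**Claim 3:** $\ B:=\sum_i\rho_i^{-4/3}|F_i||u_i|\le CR^{-\delta/2}(\mathcal D+\Theta)$.

**Proof of Claim 3:** The Cauchy–Schwarz inequality gives $B^2\le\mathcal D\sum_i\rho_i^{-5/3+\delta}F_i^2/k_i$. For $i\in J$ we use $F_i^2/k_i\le v_{\max}Q_i|z_i|$ and

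$$\rho_i^{-5/3+\delta}Q_i|z_i|=\rho_i^{-\delta}\big(b_iQ_i|z_i|^{5/2}\big)^{2/5}(w_iQ_i)^{3/5}.$$

For $i\notin J$ we use $F_i^2/k_i\le Cz_i^2$ and

$$\rho_i^{-5/3+\delta}z_i^2=\rho_i^{-2/15-14\delta/5}\big(b_i|z_i|^{5/2}\big)^{4/5}\big(\rho_i^{-3-\delta}\big)^{1/5}.$$

Together with (4.10), these relations give $B^2\le CR^{-\delta}\mathcal D(\mathcal D+\Theta)$. ◁

**Claim 4:** *At every time at which $\Lambda\le1$,*

$$\pi_i\le C\rho_i^{-1/2},\qquad|h_i|\le C\rho_i^{2/3},\qquad Z:=\sum_i\rho_i^{-4}h_i^2\le CR^{-1/6}\mathcal D.$$

**Proof of Claim 4:** By (4.5), $\pi_i=\sum_{l\ge i}w_lh_l=-\sum_{l<i}w_lh_l$. We use the first expression if $i>j$ and the second if $i\le j$. In the chosen sum we have $\rho_l^2\ge\rho_i^2+(l-i)^2$, so the weights $w_l$ add up to at most $C/\rho_i$. The bound on $\pi_i$ follows from the Cauchy–Schwarz inequality and $\sum_lw_lh_l^2\le2$.

Next, (4.6) and (4.7) imply $h_{l-1}-h_l\ge-C_0$ for $l=2,\dots,n$, where $C_0:=\lambda+v_{\max}/\omega$. Suppose that $h_i>0$, and let $r:=\min(h_i/(2C_0),\rho_i)$. Since $h_1\le0$, we have $i-1\ge h_i/C_0>r$. Hence $[i-r,i]$ contains at least $r$ vehicle indices $l$. Each of them satisfies $h_l\ge h_i/2$ and $\rho_l\le2\rho_i$. Therefore

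$$\frac{rh_i^2}{16\rho_i^2}\le2.$$

This means that $h_i^3\le64C_0\rho_i^2$ or $h_i^2\le32\rho_i$, and in both cases $h_i\le C\rho_i^{2/3}$. If $h_i<0$, the same argument applies to indices $l\ge i$, using $h_n\ge0$.

Finally, (4.5) and summation by parts give

$$Z=\sum_{i=1}^n(\pi_i-\pi_{i+1})w_ih_i=\sum_{i=2}^n\pi_i(w_ih_i-w_{i-1}h_{i-1}).$$

If $\pi_i>0$, then $i\in I$ and equality holds in (4.6). Using (4.2), (4.3), (4.9) and the bound on $h_{i-1}$, we obtain

$$\begin{aligned}w_ih_i-w_{i-1}h_{i-1}&=w_i(\ell-s_i-\dot s_i/\omega)+(w_i-w_{i-1})h_{i-1}\\&\le C\rho_i^{-2}(G_i+N_i)^{1/2}+C\rho_i^{-7/3}\\&\le C\rho_i^{-5/3}(G_i+N_i)+C\rho_i^{-7/3}.\end{aligned}$$

We multiply by $\pi_i$ and use $\pi_i\le C\rho_i^{-1/2}$ in the first term only. This yields

$$Z\le C\sum_i\rho_i^{-13/6}(G_i+N_i)+C\rho_j^{-7/3}\sum_i\pi_i\le CR^{-1/6}\mathcal D.\qquad◁$$

**Claim 5:** *At every time $t<T$ at which $\Lambda\le1$,*

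$$\omega D^+\Lambda\le-\sum_iw_iG_i-\omega\rho_j^{-13/6}\sum_i\pi_i+CR^{-\delta/2}(\mathcal D+\Theta).$$

**Proof of Claim 5:** Claim 4 gives $w_i|h_i|\le C\rho_i^{-4/3}$. From (4.1), (4.3), (4.4) and (4.8) we then get

$$\omega D^+\Lambda\le\sum_iw_ih_iF_i-\omega\rho_j^{-13/6}\sum_i\pi_i+CZ+CB.\tag{4.11}$$

Summation by parts gives

$$\sum_{i=1}^nw_ih_iF_i=P(w_1h_1-w_nh_n)+\sum_{i=2}^n(p_i-P)(w_{i-1}h_{i-1}-w_ih_i).$$

The first term on the right is non-positive by (4.7). The terms with $i\notin I$ are also non-positive by (4.7), because $p_i\le P$ and $\pi_i=0$ for these indices. For $i\in I$, either equality holds in (4.6) or $p_i\ge P$. In both cases,

$$(p_i-P)(h_{i-1}-h_i)\le-G_i+(p_i-P)\dot s_i/\omega.$$

Consequently,

$$\sum_iw_ih_iF_i\le-\sum_iw_iG_i+\frac1\omega\sum_{i\in I}w_i(p_i-P)\dot s_i+C\sum_{i\in I}\rho_i^{-3}|p_i-P||h_{i-1}|.\tag{4.12}$$

By (4.9) and Claim 4, the last sum is at most $C(\mathcal DZ)^{1/2}+CR^{-1/3}\mathcal D\le CR^{-1/12}\mathcal D$.

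In the middle sum we write $p_i-P=\hat p_i-(P-p_i)_+$, where $\hat p_i:=(p_i-P)_+$. By (4.2), (4.9), (4.10) and $w_i\le R^{-2/3}a_i$,

$$\sum_{i\in I}w_i(P-p_i)_+|\dot s_i|\le CR^{-1/3}\sum_i(w_iG_i)^{1/2}(a_iN_i)^{1/2}\le CR^{-1/3}\mathcal D.$$

The numbers $\hat p_i$ vanish for $i\notin I$, including $i=1$ and $i=n+1$. They satisfy $|\hat p_{i+1}-\hat p_i|\le|F_i|$ and, by (4.9), $\hat p_i|u_i|\le C(G_i+u_i^2)$. Hence

$$\sum_{i\in I}w_i\hat p_i\dot s_i=\sum_{i=1}^nu_i(w_{i+1}\hat p_{i+1}-w_i\hat p_i)\le C\sum_iw_i|F_i||u_i|+C\sum_i\rho_i^{-3}\hat p_i|u_i|\le CB+CR^{-1}\mathcal D.$$

The claim follows from (4.11), (4.12), Claims 3 and 4, and the inequality $\delta/2<1/12$. ◁

*End of the proof of Lemma 4.3.* Adding Claims 1, 2 and 5, we find that whenever $\Lambda\le1$,

$$D^+(\omega\Lambda+\mathcal E+\mathcal X)\le-\big(1-CR^{-\delta/2}\big)\mathcal D+C(\mathcal D\Theta)^{1/2}+C\Theta.$$

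For $R$ so large that $CR^{-\delta/2}\le1/2$, the right-hand side is at most $C\Theta$. By (4.3),

$$\int_0^T\Theta\,dt\le C\int_0^T(R^2+T-t)^{-1-\delta/2}dt\le CR^{-\delta}.$$

At $t=0$ the vector $\zeta=x(0)$ is admissible, so $\Lambda(0)\le C\sum_iw_i\le C/R$. Since $V(s_i(0))\le V(s_0)$, (4.3) also gives $\mathcal E(0)\le CR^{-\delta}$. Likewise, $|\mathcal X(t)|\le CR^{-\delta}$ for all $t\in[0,T]$.

Thus there is a constant $C_1$ such that, on every interval $[0,t_1]\subseteq[0,T]$ on which $\Lambda\le1$,

$$\omega\Lambda(t)+\mathcal E(t)\le C_1R^{-\delta}.\tag{4.13}$$

We now fix $R$ so large that, in addition, $\Lambda(0)<1$ and $C_1R^{-\delta}<\omega$. This choice is independent of $n$, $j$, $T$ and the solution. By (4.13) and continuity, $\Lambda$ never reaches $1$. Hence (4.13) holds on $[0,T]$. Since $a_j(T)=R^{-1-\delta}$, we conclude that $V(s_j(T))\le C_1R=:M$. ◁

The last lemma provides one time at which $E$ is controlled by the total initial energy.

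**Lemma 4.4:** *Suppose that (A1), (A2) hold. There is $\chi\in K_\infty$, independent of $n$, such that for every solution and every $t>0$ there exists $t_0\in[0,t]$ with $E(t_0)\le\chi\big(n(n+H(0))/t\big)$.*

**Proof of Lemma 4.4:** Define

$$\varphi_i:=\frac1{1+p_i}-\frac1{1+p_{i+1}}=\frac{F_i}{(1+p_i)(1+p_{i+1})}.$$

Then $F_i\varphi_i\ge0$ and $|\varphi_i|\le\min(1,|F_i|)$. By (4.1), it follows that $k_i\varphi_i^2\le CF_i\varphi_i$. By (A2) and (4.2), $|\dot\varphi_i|\le CN_i^{1/2}$. Young's inequality now gives

$$\frac d{dt}\sum_iu_i\varphi_i=\sum_i\big(F_i\varphi_i-k_iu_i\varphi_i+u_i\dot\varphi_i\big)\ge\frac12\sum_iF_i\varphi_i-CD.$$

We integrate over $[0,t]$, using (F1) and $|\sum_iu_i\varphi_i|\le nv_{\max}$. We find $t_0\in[0,t]$ at which

$$D+\sum_iF_i\varphi_i\le C(n+H(0))/t.$$

Let $y_i:=\ln(1+p_{i+1})-\ln(1+p_i)$. Then $F_i\varphi_i=2\cosh(y_i)-2\ge y_i^2$. Since $p_1=0$, we have $\ln^2(1+p_l)\le n\sum_iF_i\varphi_i$ for every $l$. With $r:=n(n+H(0))/t$, we obtain $u_l^2\le Cr$ and $\ln^2(1+p_l)\le Cr$ at time $t_0$. By (2.4), the function $\chi(r):=Cr+\lambda(\exp(\sqrt{Cr})-1)$ has the required property. ◁

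**Proof of Theorem 2.1:** Let $\psi(r,\tau)$ be the supremum of $E(t)$ over all $n\ge2$, all solutions with $E(0)\le r$, and all $t\ge n^2\tau$. Set $\gamma(r):=\psi(r,0)$.

Lemma 4.3 with $s_0=V^{-1}(r+1)$, together with $|u_i|\le v_{\max}$, shows that $\gamma(r)<+\infty$. Lemma 4.2 and (2.5) show that $\gamma(r)\to0$ as $r\to0^+$. Restarting the solution at the time $t_0$ of Lemma 4.4, we get

$$E(t)\le\gamma\Big(\chi\big(n(n+H(0))/t\big)\Big),\quad\text{for all }t>0.\tag{4.14}$$

Since $H(0)\le2nE(0)$, it follows that $\psi(r,\tau)\le\gamma(\chi((1+2r)/\tau))$. This bound tends to zero as $\tau\to+\infty$. Lemma 4.1 now yields (2.6). ◁

**Proof of Corollary 2.2:** By Theorem 2.1, we may take $s_{\min}:=V^{-1}\big(\sigma(V(s_0)+v_{\max}^2/2,\,0)\big)$. Then $|F_i|\le p(s_{\min})$, and (2.3), (4.1) give

$$|\dot v_i|\le(1+K_0v_{\max})p(s_{\min})+\omega v_{\max}=:a_{\max}.\qquad◁$$

**Proof of Theorem 2.3:** We have $\sum_iiF_i=-\sum_ip_i$. By (4.1), we also have $\sum_ik_i\le n\omega+2K_0\sum_ip_i$. Using $n|u_i|\le\frac1{4K_0}+K_0n^2u_i^2$, we obtain

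$$\frac d{dt}\sum_iiu_i\le-\sum_ip_i+n\sum_ik_i|u_i|\le-\frac12\sum_ip_i+\frac{n\omega}{4K_0}+K_0n^2D.$$

Define $Y:=H/n+(K_0n^3)^{-1}\sum_iiu_i$. By (F1) and the speed bounds,

$$n^2\dot Y\le-\frac1{2K_0n}\sum_ip_i+\frac{\omega}{4K_0^2},\qquad\Big|Y-\frac1n\sum_iV(s_i)\Big|\le C.$$

Jensen's inequality and (A3) give $\big(\frac1n\sum_iV(s_i)\big)^{1+\theta}\le A\big(1+\frac1n\sum_ip_i\big)$. Hence there are $c,Y_0>0$, independent of $n$, such that $n^2\dot Y\le-cY^{1+\theta}$ whenever $Y\ge Y_0$. Integration gives $Y(t)\le\max\big(Y_0,(c\theta t/n^2)^{-1/\theta}\big)$, whatever the value of $Y(0)$. Therefore

$$H(t)\le Cn\big(1+(t/n^2)^{-1/\theta}\big),\quad\text{for all }t>0.$$

We apply (4.14) to the solution restarted at time $t/2$. This gives the first estimate in (2.7), with $\Gamma(\tau):=\gamma\big(\chi(C(1+\tau^{-1/\theta})/\tau)\big)$.

Now let $\bar\psi(r,\tau)$ be the supremum of $d(t)$ over all $n\ge2$, all solutions with $d(0)\le r$, and all $t\ge n^2\tau$. It is bounded by $\max(v_{\max},\lambda-L)$. Lemma 4.2 gives $\bar\psi(r,0)\to0$ as $r\to0^+$, and (2.5) gives $\bar\psi(r,\tau)\le\alpha_0(\Gamma(\tau))$. The second estimate in (2.7) follows from Lemma 4.1. ◁

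**Proof of Proposition 2.4:** Let $e_i:=\int_0^tu_i(\tau)d\tau$. By the Cauchy–Schwarz inequality and (F1),

$$\sum_ie_i^2\le\frac{tH(0)}{\mu}=\frac{t(n-1)V(s_0)}{\mu}.$$

On the other hand, $e_{i-1}-e_i=s_i(t)-s_0\ge\eta$, so

$$n\sum_ie_i^2\ge\sum_{i<l}(e_i-e_l)^2\ge\eta^2\,\frac{n^2(n^2-1)}{12}.$$

The two inequalities give $t\ge\mu\eta^2n(n+1)/(12V(s_0))$. ◁

**Proof of Theorem 2.5:** Suppose that $\Gamma_n(T)=+\infty$ for some $T>0$. Then there are solutions $(s^m,v^m)$ with $H^m(T)\to+\infty$. Since $H$ is non-increasing and the speeds are bounded, $\min_is_i^m(t)\to L$ for every $t\in[0,T]$. The functions $\min(s_i^m,\lambda)$ are bounded and have a common Lipschitz constant. Along a subsequence, they converge uniformly on $[0,T]$ to continuous functions $\bar s_i$ with $\min_i\bar s_i\equiv L$.

Shrinking the time interval at most once for each index, we find $t_1<t_2$ such that each $\bar s_i$ is either identically equal to $L$ or everywhere greater than $L$ on $[t_1,t_2]$. At least one index is of the first type. Let $\{i+1,\dots,l\}$ be a maximal block of consecutive indices of that type. On $[t_1,t_2]$, the forces $p_{i+1}^m$ and $p_l^m$ tend uniformly to $+\infty$, while $p_i^m$ and $p_{l+1}^m$ stay bounded. Hence, uniformly on this interval,

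$$F_i^m\to+\infty,\qquad F_l^m\to-\infty,\qquad k_i^m\to+\infty,\qquad k_l^m\to+\infty.$$

Since $f$ is bounded on $(-\infty,0]$, (2.2) gives $F_l^m/k_l^m\to-v^*$ uniformly. Also, $F_i^m/k_i^m\ge0$ for large $m$.

Write the speed equations as $\dot u=k(F/k-u)$. By variation of constants, for large $m$ we have $u_i^m\ge-v^*/4$ and $u_l^m\le-3v^*/4$ on the second half of $[t_1,t_2]$. On that half, the derivative $u_i^m-u_l^m$ of $s_{i+1}^m+\dots+s_l^m$ is at least $v^*/2$. This contradicts the uniform convergence of that sum to $(l-i)L$. Therefore $\Gamma_n(T)<+\infty$.

By (F2), $\Gamma_n(t)\le\sigma_n(\Gamma_n(1),t-1)$ for $t\ge1$, so $\Gamma_n(t)\to0$. By (2.5), every solution satisfies $d(t)\le\alpha_0(\Gamma_n(t))$ for $t>0$. Lemmas 4.1 and 4.2 now give a $KL$ estimate for $d$, exactly as at the end of the proof of Theorem 2.3. Estimate (2.8) follows because $d\le dist((s,v),S)\le\sqrt{2n-1}\,d$. ◁

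## 5. Conclusions

Under (A1) and (A2), the energy of a long string governed by the inviscid ACC model cannot concentrate on individual vehicles. This gives a $KL$ estimate, a collision margin and an acceleration bound that are independent of the number of vehicles, with convergence on the optimal time scale $n^2$. The set of equilibria is UGAS for every fixed $n$ without further assumptions. When (A1), (A2), (A3) hold, it is UGAS in the sup norm uniformly in $n$ on that time scale.

Several questions remain open:

- The exponent $5/3$ in (A2) comes from balancing Claims 2 and 3. We do not know whether Lemma 4.3 holds for all potentials that satisfy (2.1).
- The constants in Lemma 4.3 have not been optimized, and sharper values would be needed for controller tuning.
- Persistent disturbances and the macroscopic model of [5] are not covered by the present results.
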